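# How close can a Noise Collector come to least squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Noise Collector method recovers a sparse signal from $N$ noisy measurements by appending $\Sigma$ columns to the measurement matrix and minimizing an $\ell_1$-norm. It detects a source through a dual certificate, whereas least squares uses the data itself. We ask how small the angle $\theta$ between the noise and its certificate can be made by a good choice of columns. We show that every collector of subexponential size has $\sin^2\theta\geq c/\ln(2\Sigma/N)$ with high probability, and we determine the smallest mean of $\sin^2\theta$, up to absolute constants, for all $N$ and $\Sigma$. Independent random columns have the optimal order, but a block-diagonal collector has a strictly better constant. Consequently, for a random measurement matrix, $Ne^{\Theta(1/\varepsilon)}$ columns are necessary and sufficient to come within a factor $1+\varepsilon$ of the detection threshold of the square-root Lasso.

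---

Consider data $b=\mathcal A\rho+e\in\mathbb R^N$, where $\mathcal A$ has $K$ unit columns $a_j$, the vector $\rho$ is sparse, and the noise $e$ has unknown strength. Moscoso, Novikov, Papanicolaou and Tsogka [1] choose a *Noise Collector* $\mathcal C$ with columns $c_1,\dots,c_\Sigma$ and solve

$$
(\rho_\tau,\eta_\tau)=\arg\min\big(\tau\|\rho\|_{\ell_1}+\|\eta\|_{\ell_1}\big),\quad\text{subject to }\mathcal A\rho+\mathcal C\eta=b. \tag{1}
$$

Equivalently, $\rho_\tau$ minimizes $\tau\|\rho\|_{\ell_1}+\|b-\mathcal A\rho\|_{\mathcal C}$, where $\|\cdot\|_{\mathcal C}$ is the norm with unit ball $H=\operatorname{conv}\{\pm c_j\}$. With the Euclidean norm $\|\cdot\|$ in its place, this is the square-root Lasso [2].

For almost every $b$, the ray through $b$ meets a single facet of $H$. The *dual certificate* $z=\Phi_{\mathcal C}(b)$ is the normal of this facet, scaled so that $\langle z,\cdot\rangle=1$ on it. It is the gradient of $\|\cdot\|_{\mathcal C}$ at $b$, so

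$$
\rho_\tau=0\ \text{ if }\ \max_j|\langle a_j,z\rangle|<\tau,\qquad \rho_\tau\neq0\ \text{ if }\ \max_j|\langle a_j,z\rangle|>\tau. \tag{2}
$$

The analysis in [1] excludes phantom signals by using the length of $z$ and the uniformity of its direction. The ability to see a weak source depends on a third quantity, the angle between $z$ and the data. For the square-root Lasso this angle is zero. We ask how small it can be for a collector with $\Sigma$ columns.

**Main Results.** A collector is any $N\times\Sigma$ matrix of rank $N\geq2$. Its columns may have arbitrary lengths and correlations. The *random collector* of [1] has independent columns, uniform on $\mathbb S^{N-1}$. The direction of $e$ is uniform and independent of $\mathcal C$, and $\theta$ is the angle between $e$ and $\Phi_{\mathcal C}(e)$. The letters $c$, $C$ and $R_0$ denote positive absolute constants.

The first theorem holds for every choice of columns.

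**Theorem 1 (Unavoidable angle):** Let $R\geq R_0$. Every collector with at most $RN$ columns satisfies

$$
\mathbb P\Big(\sin^2\theta<\frac1{10\ln R}\Big)\leq Ce^{-cN/\ln R}.
$$

The next theorem shows that this order is correct, and covers collectors of all sizes.

**Theorem 2 (Optimal order):** For $\Sigma\geq N\geq2$, let

$$
D=\frac1{N\big((2\Sigma/N)^{2/(N-1)}-1\big)}.
$$

Every collector with $\Sigma$ columns has $\mathbb E\sin^2\theta\geq cD$. The random collector has $\mathbb E\sin^2\theta\leq CD$.

For $\Sigma\leq e^N$, the quantity $D$ is of order $1/\ln(2\Sigma/N)$. The constant achieved by the random collector can be improved.

**Theorem 3 (Random columns are not optimal):**

(i) For the random collector with $\Sigma=RN$, if $R\to\infty$ and $\ln R=o(N)$, then $(\ln R)\sin^2\theta\to1$ in probability.

(ii) For every integer $R\geq R_0$ there are block-diagonal collectors, with at most $RN$ unit columns and blocks of dimension at most $\lceil\frac54\ln R\rceil$, for which $\sin^2\theta$ converges in probability as $N\to\infty$ to a number at most $0.81/\ln R$.

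The last theorem turns these angles into detection thresholds.

**Theorem 4 (Weakest visible source):** Fix an integer $R\geq R_0$ and a number $s>0$. Let $N,K\to\infty$ with $\ln K=o(N)$. Let the $a_j$ be independent, uniform on $\mathbb S^{N-1}$, and independent of $\mathcal C$ and of a standard Gaussian vector $g$. Write $\mathbb P_s$ for the model

$$
b=\sigma\sqrt{2s\ln K}\,a_1+\sigma g,
$$

and $\mathbb P_0$ for pure noise.

(i) If $s\leq1+0.1/\ln R$, then every collector with at most $RN$ columns and every weight $\tau$ satisfy $\mathbb P_s(\rho_\tau\neq0)\leq\mathbb P_0(\rho_\tau\neq0)+o(1)$.

(ii) If $s\geq1+0.82/\ln R$, then the collector of Theorem 3(ii), with a weight that does not depend on $\sigma$, has $\mathbb P_0(\rho_\tau=0)\to1$ and $\mathbb P_s(\operatorname{supp}\rho_\tau=\{1\})\to1$.

**Motivation.** The theory in [1] uses $\Sigma=N^\beta$ columns with $\beta>1$, and its authors report good numerical results with $O(N)$ columns. Random noise dictionaries also appear in Lasso-Zero [3], and the parallel with the square-root Lasso is noted in [4]. One might hope that a carefully designed collector of linear size would match the square-root Lasso. Theorem 4 rules this out.

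Classical estimates do not settle the question. The volume bounds of Bárány and Füredi, Carl and Pajor, and Gluskin [5–7] control the size of $H$ relative to its vertices, rather than the tilt of its facets. Counting facets, of which there are at most $(2eR)^N$, gives only $\sin\theta\gtrsim1/R$. It also matters that (1) has just $N$ equations. With auxiliary equations, Ben-Tal and Nemirovski [8] approximate the Euclidean norm within $1+\varepsilon$ by a linear program of size $O(N\ln(1/\varepsilon))$.

The closest work we know is that of Milo [9], who estimates the spread of a Gaussian vector conditioned on a normal cone, for polytopes in the unit ball with a given number of facets. We have seen only excerpts of it, and the part of Theorem 2 with exponentially many columns may overlap with its estimates.

For random columns, facet heights are studied in [10], and the minimal $\ell_1$-norm representation of pure noise in [11, 12]. The rate $1/\ln R$ appears in [11] as a prediction error. Theorem 3(i) belongs to that line of work and serves here as a benchmark. The main contribution is the lower bound of optimal order for arbitrary columns.

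The next three sections explain the results. All proofs are collected in the last section.

## The cones of a Noise Collector

Triangulate each facet of $H$ without adding vertices. This divides $\mathbb R^N$ into cones with disjoint interiors. Each is spanned by $N$ linearly independent signed columns, and $\Phi_{\mathcal C}$ is constant in its interior. If $\theta$ is small, most of these cones must be narrow in the sense of Gaussian measure.

Fix a cone $\mathcal K$ and rename its generators $c_1,\dots,c_N$. For $x=\sum_i\eta_ic_i$, define

$$
\Gamma(x)=\frac14\sum_{i=1}^N\eta_i^2\,c_ic_i^{\intercal},\qquad T(x)=\Gamma(x)\big(I+\Gamma(x)\big)^{-1}. \tag{3}
$$

The matrix $\Gamma$ describes the Dikin ellipsoid used in interior point methods. The trace of $T$ is, roughly, the number of directions in which $x$ can move a unit distance inside $\mathcal K$. Our first lemma is an inequality of Cramér–Rao type.

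**Lemma 1:** If $g$ is a standard Gaussian vector conditioned on $\mathcal K$, then $\operatorname{Cov}(g)\succeq\mathbb E\,T(g)$.

The same trace bounds the number of generators needed to capture a fixed fraction of $x$.

**Lemma 2:** Let $x$ be an interior point of $\mathcal K$. There is a random set $S$ of generators such that $|S|$ has mean $\operatorname{tr}T(x)$ and variance at most $\operatorname{tr}T(x)$, and the orthogonal projection $P_S$ onto their span satisfies

$$
\mathbb E\,\frac{\|P_Sx\|^2}{\|x\|^2}\geq\frac{\|x\|^2}{\|x\|^2+4N}.
$$

Lemma 2 uses a known identity for determinantal sampling, see e.g. [13]. It plays the role of Maurey's sampling argument in [6], but needs no bound on the lengths of the columns.

The two lemmas fit together as follows. If the noise has total variance $k$ in its cone, then about $k$ columns capture one fifth of its energy. There are only $\binom\Sigma k$ sets of $k$ columns, and each does this with exponentially small probability. Hence $k$ is at least of order $N/\ln R$.

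**Remark 1:** The lower bounds use only a division of space into simplicial cones whose edges lie on $\Sigma$ fixed lines, and a direction that is constant on each cone. So no other function of the facet is better aligned with the noise than these bounds allow. They also apply to the normal cones of any polytope $P$ with $\Sigma$ facets in the unit ball, symmetric or not. Since $|\cos\theta|\leq1-\frac12\sin^2\theta$, we obtain $\mathbb E\max_{x\in P}\langle x,u\rangle\leq1-cD$ for $u$ uniform on $\mathbb S^{N-1}$.

## Random and block collectors

Let $h=1/\|z\|$ be the distance from the origin to the hyperplane of the facet hit by the noise. Let $F(t)$ be the probability that a coordinate of a uniform unit vector exceeds $t$ in absolute value. Set

$$
p=F(h),\qquad Y=-\frac{N-1}2\ln(1-h^2),\qquad q=\frac{1-h^2}{h^2}=\frac1{e^{2Y/(N-1)}-1}.
$$

**Lemma 3:** For every $h\in(0,1)$,

$$
\ln\frac1p-\frac12\ln\min\Big(N,\,1+\ln\frac1p\Big)-C\ \leq\ Y\ \leq\ \ln\frac1p. \tag{4}
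$$

For the random collector, put $X=N\tan^2\theta/q$. Then:

(i) $p$ is distributed as the $N$-th smallest of $\Sigma$ independent uniform variables on $[0,1]$.

(ii) $\mathbb E[X\mid h]\leq2$.

(iii) For each $\varepsilon>0$ there is $\kappa>0$ such that $\mathbb P(X\leq2-\varepsilon\mid h)\leq e^{q-\kappa N}$ for all large $N$.

The block collector is built from one matrix of size $d\times Rd$. We place $\lfloor N/d\rfloor$ copies of it on the diagonal and use the identity on the remaining coordinates. The certificate is then computed separately in each block.

Suppose $d=(\ln R)/t$. The certificate ignores the length of each block of the noise, and this contributes about $1/2$ per block to the squared error. By Lemma 3, the angle within a block contributes at most about $2/(e^{2t}-1)$. The total per coordinate is

$$
\frac1{\ln R}\Big(\frac t2+\frac{2t}{e^{2t}-1}\Big).
$$

The bracket tends to $1$ as $t\to0$, which is the value for the random collector. At $t=4/5$ it is below $0.805$. Multiplication by the block collector takes $O(\Sigma\ln R)$ operations, and only one block has to be stored.

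## Application to source detection

In the model of Theorem 4, the criterion (2) compares the true column with the best of the other $K-1$ columns. In units of $\|z\|\sqrt{2\ln K/N}$, their correlations with $z$ are approximately $\sqrt s\cos\theta$ and $1$. A collector therefore multiplies the signal-to-noise ratio by $\cos^2\theta$.

The square-root Lasso has $\theta=0$ and detects the source for every $s>1$. For $\mathcal C=I$, the certificate is the vector of signs and $\cos^2\theta\to2/\pi$, the familiar efficiency of the median. The collector of [1], with $\Sigma=N^\beta$, loses the fraction $(1+o(1))/((\beta-1)\ln N)$. By Theorem 1, no collector of that size loses less than a tenth of this.

By Theorem 4, detection at $s=1+\varepsilon$ without phantoms requires about $Ne^{0.1/\varepsilon}$ columns or more when $\varepsilon$ is small. About $Ne^{0.82/\varepsilon}$ columns suffice.

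**Remark 2:** We do not determine the best constant in Theorem 1, which lies between $0.1$ and $0.81$. Our $R_0$ is large, so these constants are not predictions for the ratio $\Sigma/N=16$ used in the experiments of [1]. Theorem 4 does not cover collectors designed with knowledge of $\mathcal A$.

## Proofs

We use two standard concentration facts [14]. Under a standard Gaussian conditioned on a convex set, a 1-Lipschitz function $f$ satisfies $\operatorname{Var}f\leq1$ and $\mathbb P(f\leq\mathbb Ef-t)\leq e^{-t^2/2}$. On any product of copies of $\mathbb S^{N-2}$, with $N\geq3$ and the Euclidean metric, the same holds with $C/N$ and $e^{-cNt^2}$.

**Proof of Lemma 1:** Let $w_1,\dots,w_N$ be the dual basis, so that $\eta_i=\langle w_i,x\rangle$. In the interior of $\mathcal K$, put $\alpha_i=2w_i/\eta_i$. Then $T^{-1}=I+\sum_i\alpha_i\alpha_i^\intercal$. Fix $a\in\mathbb R^N$, and let $\xi(x)=T(x)a$ and $s_i=\langle\alpha_i,\xi\rangle$. We have

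$$
\|\xi\|^2+\sum_is_i^2=\langle T^{-1}\xi,\xi\rangle=\langle a,Ta\rangle\leq\|a\|^2. \tag{5}
$$

The derivative of $\alpha_i\alpha_i^\intercal$ in a direction $v$ is $-\langle\alpha_i,v\rangle\alpha_i\alpha_i^\intercal$. Hence the Jacobian of $\xi$ is $J=T\sum_is_i\alpha_i\alpha_i^\intercal$. The symmetric matrix $Q_{ij}=\langle\alpha_i,T\alpha_j\rangle$ has eigenvalues in $[0,1]$, so $\sum_jQ_{ij}^2\leq1$. Therefore

$$
\operatorname{tr}(J^2)=\sum_{i,j}s_is_jQ_{ij}^2\leq\sum_is_i^2. \tag{6}
$$

By (3), $\xi$ is smooth on $\mathbb R^N$ and its derivatives grow at most polynomially. By (5), $|\langle w_i,\xi\rangle|\leq\eta_i\|a\|/2$, so $\xi$ is tangent to every facet of $\mathcal K$. The field $J\xi$ is also tangent. Indeed, $\langle w_i,J\xi\rangle$ is the derivative along $\xi$ of a function that vanishes on the facet $\eta_i=0$. Integration by parts with either field thus produces no boundary term.

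Put $Z=\langle x,\xi\rangle-\operatorname{div}\xi$. Then $\mathbb E[fZ]=\mathbb E\langle\nabla f,\xi\rangle$ for smooth $f$ with derivatives of polynomial growth. The choices $f=1$ and $f=\langle a,x\rangle$ give

$$
\mathbb EZ=0,\qquad\operatorname{Cov}(\langle a,g\rangle,Z)=\mathbb E\langle a,Ta\rangle.
$$

The choice $f=Z$ gives

$$
\mathbb EZ^2=\mathbb E\big[\|\xi\|^2+\langle g,J\xi\rangle-\langle\nabla\operatorname{div}\xi,\xi\rangle\big].
$$

Moreover,

$$
\mathbb E\langle g,J\xi\rangle=\mathbb E\operatorname{div}(J\xi)=\mathbb E\big[\langle\nabla\operatorname{div}\xi,\xi\rangle+\operatorname{tr}(J^2)\big].
$$

By (5) and (6), $\mathbb EZ^2\leq\mathbb E\langle a,Ta\rangle$. The Cauchy–Schwarz inequality now yields $\operatorname{Var}\langle a,g\rangle\geq\mathbb E\langle a,Ta\rangle$. $\Box$

**Proof of Lemma 2:** Let $V$ have columns $v_i=\eta_ic_i/2$, so that $\Gamma=VV^\intercal$ and $x=2\sum_iv_i$. Expansion in principal minors gives $\sum_S\det(V_S^\intercal V_S)=\det(I+\Gamma)$. Choose $S$ with probability proportional to $\det(V_S^\intercal V_S)$.

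Apply the same expansion after appending a column $y$ to $V$. The new terms sum to

$$
\sum_S\det(V_S^\intercal V_S)\,\|y-P_Sy\|^2=\det(I+\Gamma+yy^\intercal)-\det(I+\Gamma).
$$

The right side equals $\det(I+\Gamma)\,\langle y,(I+\Gamma)^{-1}y\rangle$. Thus $\mathbb EP_S=T$.

If $\mu_j$ are the eigenvalues of $\Gamma$, then $\mathbb E\,t^{|S|}=\prod_j(1+t\mu_j)/(1+\mu_j)$. So $|S|$ is distributed as a sum of independent Bernoulli variables with total mean $\operatorname{tr}T$, which gives its mean and the variance bound.

Finally, $\langle x,\Gamma^{-1}x\rangle=4N$, and therefore

$$
\mathbb E\|P_Sx\|^2=\langle x,Tx\rangle\geq\frac{\|x\|^4}{\langle x,T^{-1}x\rangle}=\frac{\|x\|^4}{\|x\|^2+4N}.\qquad\Box
$$

**Proof of Lemma 3:** If $t$ is a coordinate of a uniform unit vector, then $1-t^2$ has the Beta$(\frac{N-1}2,\frac12)$ law. So $y=-\frac{N-1}2\ln(1-t^2)$ has density

$$
\omega_N\,e^{-y}\big(1-e^{-2y/(N-1)}\big)^{-1/2},\qquad\omega_N\asymp N^{-1/2}.
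$$

Its ratio to $e^{-y}$ decreases, so its tail at $Y$ satisfies $p\leq e^{-Y}$. The density is at least $ce^{-y}/\sqrt{\min(N,y)}$. Integrating over $[Y,Y+1]$ gives the other half of (4).

(i) Almost surely every facet has exactly $N$ vertices. Write $p_N,\theta_N$ for the quantities computed from the first $N$ columns alone. Their facet remains a facet of $H$ exactly when the other columns lie in the symmetric slab it defines. By exchangeability,

$$
\mathbb Ef(p,\theta)=\binom\Sigma N\,\mathbb E\big[f(p_N,\theta_N)(1-p_N)^{\Sigma-N}\big]. \tag{7}
$$

Taking $f=1$ for every $\Sigma\geq N$ determines all moments of $1-p_N$. They show that $p_N$ has density $Np^{N-1}$, and then (7) gives (i). This argument is due to Campi and Garatti [15].

(ii) By (7), the law of $\theta$ given $h$ does not depend on $\Sigma$, so take $\Sigma=N$. By symmetry in the signs, we may condition on $e$ lying in the cone of $c_1,\dots,c_N$.

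Write $c_i=hn+\sqrt{1-h^2}\,u_i$, where $n$ is the unit normal of their affine hull. Identify $n^\perp$ with $\mathbb R^{N-1}$ by a uniformly random frame, and let $\Delta$ be the volume of $\operatorname{conv}(u_1,\dots,u_N)$. The spherical Blaschke–Petkantschin formula [16] states that, before conditioning, $(u_i)$ is independent of $h$ and has density proportional to $\Delta$ on $(\mathbb S^{N-2})^N$.

A point of the facet has the form $x=hn+\sqrt{1-h^2}\sum_i\lambda_iu_i$, with $\lambda$ in the standard simplex. The element of solid angle at $x$ is $h\|x\|^{-N}$ times the element of area, and the latter contributes a second factor $\Delta$.

Let $\mathbb P_*$ be the law under which $\lambda$ and the $u_i$ are independent and uniform. We have shown that $X=N\|\sum_i\lambda_iu_i\|^2$, where, given $h$, the pair $(u,\lambda)$ has $\mathbb P_*$-density proportional to

$$
\Delta^2\,W,\qquad W=(1+qX/N)^{-N/2}. \tag{8}
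$$

Let $\mathbb P_\Delta$ be the law with density proportional to $\Delta^2$ alone. Up to a constant, $\Delta=|\sum_i(-1)^i\Delta_i|$, where $\Delta_i$ is the determinant of the $u_j$ with $j\neq i$.

In $\mathbb E_*[\Delta^2\langle u_1,u_2\rangle]$, the symmetries $u_i\mapsto-u_i$ remove every term except the one containing $-2\Delta_1\Delta_2$. We have $\Delta_1\Delta_2=\langle u_1,w\rangle\langle u_2,w\rangle$ for a vector $w$ depending only on $u_3,\dots,u_N$. Hence $\mathbb E_*[\Delta_1\Delta_2\langle u_1,u_2\rangle]\geq0$, and so $\mathbb E_\Delta\langle u_1,u_2\rangle\leq0$. It follows that

$$
\mathbb E_\Delta X\leq N\,\mathbb E_*\|\lambda\|^2=\frac{2N}{N+1}\leq2.
$$

Since $W$ decreases in $X$, weighting by $W$ cannot increase this mean.

(iii) We have $W\leq1$, and $\mathbb E_\Delta W\geq e^{-q}$ by Jensen's inequality.

We also claim that $\mathbb E_*\Delta^4\leq N^4(\mathbb E_*\Delta^2)^2$. A squared Gaussian determinant of order $N-1$ is a product of independent variables $\chi_1^2,\dots,\chi^2_{N-1}$. The ratio of its second moment to its squared mean is therefore $N(N+1)/2$. Removing the independent column lengths can only lower this ratio, so $\mathbb E_*\Delta_1^4\leq N^2(\mathbb E_*\Delta_1^2)^2$. The $\Delta_i$ are orthogonal in $L^2$, and the claim follows from Minkowski's inequality.

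By (8) and Cauchy–Schwarz,

$$
\mathbb P(X\leq2-\varepsilon\mid h)\leq e^qN^2\,\mathbb P_*(X\leq2-\varepsilon)^{1/2}.
$$

Write $\lambda_i=E_i/\sum_jE_j$ with independent standard exponentials. Chernoff bounds for the lower tail of $\sum E_i^2$ and the upper tail of $\sum E_i$ give $N\|\lambda\|^2\geq2-\varepsilon/2$, except with exponentially small probability. Given $\lambda$, the function $\|\sum\lambda_iu_i\|/\|\lambda\|$ is 1-Lipschitz and has second moment one. Concentration on the product of spheres shows that $\mathbb P_*(X\leq2-\varepsilon)$ is exponentially small in $N$. $\Box$

**Proof of Theorem 1:** Take $e=g$ standard Gaussian, and put $L=\ln R$ and $m=N/L$. We may assume that $m$ exceeds a large absolute constant, since otherwise the claim holds by the choice of $C$. Define $T(g)$ by (3) in the cone containing $g$. We first show that

$$
\mathbb P\big(\operatorname{tr}T(g)\leq0.104\,m\big)\leq Ce^{-cN}. \tag{9}
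$$

Suppose this event occurs and $\|g\|^2\geq0.99N$. In Lemma 2, the ratio $\|P_Sg\|^2/\|g\|^2$ lies in $[0,1]$ and has mean above $0.198$. It is therefore at least $0.195$ with probability at least $0.003$. By Chebyshev's inequality, $|S|>0.105\,m$ has probability less than $0.003$. Thus some set of $k=\lfloor0.105\,m\rfloor$ columns captures a fraction $0.195$ of $\|g\|^2$.

For a fixed subspace of dimension at most $k<0.195N$, this has probability at most $(eN/k)^{k/2}\,0.805^{(N-k)/2}$, by [17, Lemma 2.2]. There are at most $(eRN/k)^k$ sets of columns. Since $\frac12\ln0.805<-0.108$, the logarithm of the union bound is at most

$$
kL+\tfrac32k\ln(eN/k)-0.108(N-k)\leq N\big(-0.003+O(L^{-1}\ln L)\big).
$$

For large $R_0$ this proves (9), because $\mathbb P(\|g\|^2<0.99N)\leq e^{-cN}$.

Call a cone $\mathcal K$ *narrow* if $\mathbb E[\operatorname{tr}T\mid\mathcal K]<0.103\,m$. By Markov's inequality, the event in (9) has conditional probability at least $1/104$ in every narrow cone. So the narrow cones have total probability at most $Ce^{-cN}$.

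Fix any other cone, and let $\Pi$ be the projection onto $z^\perp$. This projection is constant on the cone, so Lemma 1 gives

$$
\mathbb E\big[\|\Pi g\|^2\mid\mathcal K\big]\geq\mathbb E[\operatorname{tr}(\Pi T)\mid\mathcal K]\geq0.103\,m-1.
$$

By concentration on the convex set $\mathcal K$, we have $\|\Pi g\|^2\geq0.102\,m$ with conditional probability at least $1-e^{-cm}$. Also $\mathbb P(\|g\|^2>1.02N)\leq e^{-cN}$. Since $\sin^2\theta=\|\Pi g\|^2/\|g\|^2$, the theorem follows. $\Box$

**Proof of Theorem 2:** Put $R=\Sigma/N$ and $\gamma=2/(N-1)$. Elementary convexity gives

$$
\frac1{8R^2}\leq D\leq\frac1{2\ln2R}.
$$

*Lower bound.* If $N/\ln\max(R,R_0)$ is large enough, Theorem 1 gives the claim. Otherwise $\ln2R\geq cN$. Since $N^\gamma\leq4$, we then have $D\leq C(2\Sigma)^{-\gamma}/N$. It suffices to prove that

$$
N\,\mathbb E\sin^2\theta\geq c\,(2\Sigma)^{-\gamma}. \tag{10}
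$$

Let $\mu_1\geq\dots\geq\mu_N$ be the eigenvalues of $\Gamma(g)$, and put $\nu=\sum_{j\geq2}\mu_j/(1+\mu_j)$. The length and direction of $g$ are independent, so Lemma 1 gives

$$
N\,\mathbb E\sin^2\theta=\mathbb E\|\Pi g\|^2\geq\mathbb E\operatorname{tr}(\Pi T)\geq\mathbb E\nu.
$$

If $\nu\leq1/2$, then $\sum_{j\geq2}\mu_j\leq2\nu$. With $v_i$ as in the proof of Lemma 2,

$$
\sum_i\|v_i\wedge g\|^2\leq4N\sum_{i,l}\|v_i\wedge v_l\|^2=4N\big((\operatorname{tr}\Gamma)^2-\operatorname{tr}(\Gamma^2)\big)\leq16N\nu\sum_i\|v_i\|^2.
$$

Let $\psi$ be the smallest angle between $g$ and a line spanned by a column. We have shown that

$$
\nu\geq\min\Big(\frac12,\ \frac{\|g\|^2\sin^2\psi}{16N}\Big).
$$

The upper bound in (4) gives $\mathbb P(\sin\psi\leq t)\leq\Sigma t^{N-1}$. Hence $\sin^2\psi\geq(2\Sigma)^{-\gamma}$ with probability at least $1/2$. Independently, $\|g\|^2\geq N/2$ with probability at least $1/2$. This proves (10).

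*Upper bound.* For bounded $R$, use $\sin^2\theta\leq1\leq8R^2D$. Let $R$ be large. Lemma 3(i) gives $\mathbb Ep^k\leq k!\,R^{-k}$, and so

$$
\mathbb P\big(p>(2R)^{-1/2}\big)\leq96R^{-2}\leq CD.
$$

On the complementary event, (4) gives both $Y\geq\frac12\ln\frac1p$ and $Y\geq\ln\frac1p-CN$. Consequently

$$
q=\frac{e^{-\gamma Y}}{1-e^{-\gamma Y}}\leq\frac{Cp^\gamma}{1-p^\gamma}\leq\frac{2Cp^\gamma}{1-(2R)^{-\gamma}}=2C\,(2Rp)^\gamma ND.
$$

Lemma 3(ii) gives $\mathbb E[\sin^2\theta\mid h]\leq2q/N$. Finally, $\mathbb E(2Rp)^\gamma\leq1+\mathbb E(2Rp)^2\leq9$. $\Box$

**Proof of Theorem 3:** (i) By Lemma 3(i), $Rp\to1$ in probability. By (4), $Y/\ln R\to1$, and hence $q\sim N/(2\ln R)=o(N)$ in probability. Lemma 3(iii) then gives $\mathbb P(X\leq2-\varepsilon)\to0$ for every $\varepsilon>0$. Since $X\geq0$ and $\mathbb EX\leq2$, it follows that $X\to2$ in probability. Thus $\tan^2\theta=qX/N\sim1/\ln R$.

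(ii) Put $L=\ln R$ and $d=\lceil5L/4\rceil$. Apply Lemma 3 to the random collector with $Rd$ columns in $\mathbb R^d$, with $g$ standard Gaussian in $\mathbb R^d$. Until the block is fixed, asymptotic notation refers to $R\to\infty$. Define $h_0$ by $1-h_0^2=e^{-8/5}$.

Let $\Omega$ be the event that every facet has $F(h)\leq L^2/R$. A union bound over the signed sets of $d$ columns gives

$$
\mathbb P(\Omega^c)\leq(2eR)^d(1-L^2/R)^{(R-1)d}=o(1).
$$

By (4), $p\leq L^2/R$ implies $h\geq h_0-O(L^{-1}\ln L)$. Likewise, $p\geq1/(RL^2)$ implies $h\leq h_0+O(L^{-1}\ln L)$. By Lemma 3(i), the latter condition on $p$ fails with probability at most $(e/L^2)^d$. Therefore

$$
\mathbb E\big[1_\Omega\,d\,(h_0/h-1)^2\big]=o(1). \tag{11}
$$

For the unit normal $n=hz$, we have

$$
\|g-\sqrt d\,n\|^2=(\|g\|-\sqrt d)^2+2\sqrt d\,\|g\|(1-\cos\theta).
$$

The first term has mean $\frac12+o(1)$. In the second, $\|g\|$ is independent of $(\theta,\Omega)$ and has mean at most $\sqrt d$, while $2(1-\cos\theta)\leq\tan^2\theta$. Lemma 3(ii), applied on the event $\{p\leq L^2/R\}\supseteq\Omega$, gives

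$$
\mathbb E\big[1_\Omega\|g-\sqrt d\,n\|^2\big]\leq\frac12+\frac2{e^{8/5}-1}+o(1)<1.006+o(1).
$$

Combine this with (11), using the triangle inequality in $L^2$. For large $R$, some realization of the block satisfies

$$
\mathbb E_g\|g-\sqrt d\,h_0z\|^2\leq1.01.
$$

Fix this block, form the block-diagonal collector, and let $N\to\infty$. The blocks of $(g,z)$ are independent and identically distributed, apart from fewer than $d$ leftover coordinates. By the law of large numbers, $\sin^2\theta$ and $\|z\|^2/N$ converge to constants. Since $\sin^2\theta\leq\|g-\sqrt d\,h_0z\|^2/\|g\|^2$, the first limit is at most $1.01/d\leq0.81/L$. $\Box$

**Proof of Theorem 4:** By homogeneity take $\sigma=1$, and put $\ell=\sqrt{2\ln K}$. Under both $\mathbb P_s$ and $\mathbb P_0$, the direction of $b$ is uniform and independent of $a_2,\dots,a_K$. Let $z=\Phi_{\mathcal C}(b)$, and let $\theta$ be its angle with $b$.

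The variable $U=\max_{j\geq2}|\langle a_j,z\rangle|$ has the same continuous law in both models. Writing the $a_j$ as normalized Gaussian vectors and using $\ln K=o(N)$, we get

$$
\sqrt N\,U/\|z\|=(1+o_{\mathbb P}(1))\,\ell. \tag{12}
$$

Given $b$, the component of $a_1$ orthogonal to $b$ has uniform direction. Also $\sqrt N\langle a_1,b\rangle/\|b\|=(\sqrt s+o_{\mathbb P}(1))\ell$. Hence

$$
\sqrt N\,\langle a_1,z\rangle/\|z\|=\big(\sqrt s\cos\theta+o_{\mathbb P}(1)\big)\ell. \tag{13}
$$

(i) By Theorem 1, $s\cos^2\theta\leq1-(10\ln R)^{-2}$ with probability tending to one. By (12) and (13), we then have $|\langle a_1,z\rangle|<U$ with probability tending to one. So (2) gives

$$
\mathbb P_s(\rho_\tau\neq0)\leq\mathbb P(U>\tau)+o(1)\leq\mathbb P_0(\rho_\tau\neq0)+o(1).
$$

(ii) Let $\zeta^2$ be the limit of $\|z\|^2/N$ for the block collector. For large $R_0$ we can choose $r$ with

$$
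1<r^2<\Big(1+\frac{0.82}{\ln R}\Big)\Big(1-\frac{0.81}{\ln R}\Big).
$$

Set $\tau=r\zeta\ell$. By (2), (12) and (13), with probability tending to one, $\rho_\tau=0$ under $\mathbb P_0$ and $\rho_\tau\neq0$ under $\mathbb P_s$.

It remains to exclude false discoveries under $\mathbb P_s$. Solve (1) with $\mathcal A$ replaced by the single column $a_1$. Choose a solution $\hat t$ and a dual solution $z'$ as functions of $(a_1,g)$. For fixed $\varepsilon>0$, the law of large numbers over the blocks gives

$$
\frac{\|g\pm\varepsilon\sqrt N\,a_1\|_{\mathcal C}}{\|g\|_{\mathcal C}}\to\sqrt{1+\varepsilon^2}.
$$

Here $\|g\|_{\mathcal C}$ is of order $N$, whereas $\tau\sqrt N=o(N)$. Convexity of the objective therefore implies $\hat t-\sqrt s\,\ell=o_{\mathbb P}(\sqrt N)$.

Thus the residual $b-\hat ta_1$ differs from $g$ by $o_{\mathbb P}(\sqrt N)$. For each $\varepsilon>0$, only $o_{\mathbb P}(N)$ blocks move by more than $\varepsilon$. The limiting fraction of blocks of $g$ within $\varepsilon$ of a cone boundary tends to zero with $\varepsilon$.

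The vector $z'$ is a subgradient of $\|\cdot\|_{\mathcal C}$ at the residual, so it agrees with $\Phi_{\mathcal C}(g)$ in all but $o_{\mathbb P}(N)$ blocks. Its blocks are bounded, and hence $\|z'\|^2/N\to\zeta^2$.

Since $z'$ is independent of $a_2,\dots,a_K$, estimate (12) applies to it. It gives $\max_{j\geq2}|\langle a_j,z'\rangle|<\tau$ with probability tending to one. Then $z'$ is dual optimal for (1), and complementary slackness forces $\operatorname{supp}\rho_\tau\subseteq\{1\}$. $\Box$

## References

1. M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka, The Noise Collector for sparse recovery in high dimensions, arXiv:1908.04412.
2. A. Belloni, V. Chernozhukov, L. Wang, Square-root Lasso: pivotal recovery of sparse signals via conic programming, *Biometrika* 98 (2011).
3. P. Descloux, S. Sardy, Model selection with Lasso-Zero: adding straw to the haystack to better find needles, arXiv:1805.05133.
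4. H. Le, A. Novikov, Thresholding greedy pursuit for sparse recovery problems, arXiv:2103.11893.
5. I. Bárány, Z. Füredi, Approximation of the sphere by polytopes having few vertices, *Proc. Amer. Math. Soc.* 102 (1988).
6. B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* 94 (1988).
7. E. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Mat. Sb.* 136 (1988).
8. A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).
9. T. Milo, Combinatorial Dvoretzky theory, arXiv:2611.26253.
10. G. Bonnet, E. O'Reilly, Facets of spherical random polytopes, arXiv:1908.04033.
11. G. Wang, K. Donhauser, F. Yang, Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, *AISTATS* (2022).
12. G. Kur, R. Pathak, Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity, arXiv:2607.07694.
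13. M. Dereziński, R. Khanna, M. Mahoney, Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method, *NeurIPS* (2020).
14. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
15. M. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* 19 (2008).
16. R. Miles, Isotropic random simplices, *Adv. Appl. Probab.* 3 (1971).
17. S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures Algorithms* 22 (2003).
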